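# When is a random sample an optimal quantizer? Lower envelopes of the empirical Wasserstein distance in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Wasserstein cost of order $p$ between a law on $\mathbb R^d$ and its empirical measure with the smallest cost achievable by any $n$ equally weighted points. In mean, the ratio of the two exceeds a constant larger than 1 that does not depend on the law. The ratio tends to 1 in probability if and only if the tail of the moment of order $p$ is slowly varying. For laws with a unimodal tail, its almost sure lower limit equals 1 as soon as a moment below an explicit critical order is infinite. This order is sharp, and for $p<d/2$ we locate the transition on a triple logarithmic scale.

## 1 Introduction and notations

Let $X,X_1,X_2,\dots$ be i.i.d. with law $\mu$ on $\mathbb R^d$, and let $\mu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for closed balls. Throughout, $p\ge1$, $\mathbb E|X|^p<\infty$, and $\mu$ is not a Dirac mass. Put
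$$H(t)=\mathbb P(|X|>t),\qquad \ell(t)=\mathbb E\big(|X|^p\mathbf 1_{|X|>t}\big).$$
Let $W_p^p(\nu,\nu')$ be the infimum of $\int|x-y|^p\,d\pi$ over the couplings $\pi$ of $\nu$ and $\nu'$, and set
$$T_n=W_p^p(\mu_n,\mu),\qquad b_n=\min_{x_1,\dots,x_n\in\mathbb R^d}W_p^p\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\mu\Big).$$
Thus $b_n$ is the cost of optimal quantization with equal weights, and $T_n/b_n\in[1,\infty]$, with the convention $0/0=1$. The critical order of moments is
$$q_c=2p\quad\text{if } p\ge d/2,\qquad\qquad q_c=\frac{dp}{d-p}\quad\text{if } p\le d/2 .$$

Building on Fournier and Guillin [FG], Dedecker and Merlevède [DM] showed that $T_n$ obeys analogues of the classical upper bounds for partial sums. For instance, if $p<rp<q_c$ and $\mathbb E|X|^{rp}<\infty$, then $n^{(r-1)/r}T_n\to0$ almost surely (their Corollary 4.1). They also obtained a bounded law of the iterated logarithm. Some of their results are extended to metric spaces in [DFM].

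For partial sums, the upper envelopes are complemented by the lower envelopes of Chung [C] and of Dvoretzky and Erdős [DE]. For $T_n$ the corresponding problem has a new feature, the deterministic floor $b_n$. This suggests the following question. *Can an i.i.d. sample reach this floor asymptotically, and under which moment conditions?* We answer it in mean, in probability and almost surely, and the three answers are different.

The sequence $b_n$ is studied in [XB, BJ] for $d=1$ and in [Ch, Q, S] for general $d$. If $p<d/2$ and $\mu$ has a density and enough moments, then $T_n$ and $b_n$ are both of order $n^{-p/d}$ [BB, DSS, Q]. The closest work to ours is that of Boedihardjo [Bo]. On any separable metric space, he bounds $\mathbb ET_n$ in terms of the numbers $b_{2^k}$, and for $p=1$ he gives a lower bound that matches up to logarithms. These comparisons all lose constant or logarithmic factors, so they cannot decide whether $T_n/b_n$ approaches 1. To our knowledge, this has not been studied before.

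Section 2 deals with the mean and Section 3 with convergence in probability. Section 4 contains the almost sure lower envelopes. All proofs are in Section 5.

The letters $c,C$ denote positive constants that may change from line to line. We write $f\ll g$ if $f\le Cg$, where $C$ may depend on $\mu$ and on fixed parameters, and $f\asymp g$ if $f\ll g\ll f$.

## 2 A universal gap in mean

On average, a large sample is never close to optimal.

**Theorem 2.1.** *There exist $\varepsilon_1>0$ and $n_0$, depending only on $(p,d)$, such that for every $\mu$ and every $n\ge n_0$,*
$$\mathbb E\,T_n\ge(1+\varepsilon_1)\,b_n .$$

**Remark 2.1.** The law may be singular, and it may depend on $n$. For the uniform law on the cube and $p<d/2$, the theorem shows that the random quantization constant of [DSS] is strictly larger than the deterministic constant of [Q]. The relation between these constants is among the questions in [Q, Section 1.6].

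**Remark 2.2.** A restriction on $n$ is needed: if $p=d=1$ and $\mu$ is uniform on $\{0,1\}$, then $T_1=b_1=1/2$.

## 3 Optimality in probability

The gap of Theorem 2.1 may be caused entirely by rare events. The next result identifies the laws for which this happens.

**Theorem 3.1.** *There exists $\varepsilon_2>0$, depending only on $(p,d)$, such that the following are equivalent:*

1. *$T_n/b_n\to1$ in probability;*
2. *$\mathbb P(T_n\le(1+\varepsilon_2)b_n)\to1$;*
3. *$\ell$ is positive and slowly varying at infinity.*

*If they hold, then $\limsup_n T_n/b_n=\infty$ almost surely.*

**Remark 3.1.** Condition 3 involves neither the dimension nor the angular distribution of $X$. It holds if $H(t)\asymp t^{-p}(\log t)^{-a}$ at infinity for some $a>1$. These are the tails discussed after Theorem 5.1 in [DM].

By the Hewitt–Savage law, $\limsup T_n/b_n$ is almost surely constant. If this constant were smaller than $1+\varepsilon_2$, Condition 2 would hold and the constant would be infinite. Almost sure optimality is therefore impossible.

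**Corollary 3.2.** *For every $\mu$, $\ \limsup_n T_n/b_n\ge1+\varepsilon_2$ almost surely.*

## 4 Almost sure lower envelopes

### 4.1 Below the critical moment

We say that $\mu$ has a *unimodal tail* if, outside some ball, it has a density $f\asymp g$, where $g:\mathbb R^d\to[0,\infty)$ attains its maximum and has convex level sets $\{g>s\}$. This covers the Pareto and multivariate Student laws, and all radially nonincreasing densities. No regular variation is required.

**Theorem 4.1.** *Assume that $\mathbb E|X|^q=\infty$ for some $q<q_c$. If $\mu$ has a unimodal tail, then*
$$\liminf_{n\to\infty}\frac{T_n}{b_n}=1\quad a.s.$$
*Without the unimodality assumption, this lower limit is at most $2^p$.*

For power tails we obtain an exact lower envelope, with no iterated logarithm.

**Corollary 4.2.** *Assume that $\mu$ has a unimodal tail and that $H(t)\asymp t^{-q}$ at infinity, with $p<q<q_c$. Then $b_n\asymp n^{p/q-1}$, and for every deterministic positive sequence $(v_n)$,*
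$$\liminf_{n\to\infty}v_nT_n=\liminf_{n\to\infty}v_nb_n\quad a.s.$$

**Remark 4.1.** Let $d=1$ and $p=2$. The optimal points are then the means $m_1\ge\dots\ge m_n$ of the quantile function over consecutive intervals of length $1/n$ (see [XB]). If $\mathbb P(X>t)=t^{-q}$ for $t\ge1$, with $2<q<4$, the corollary gives
$$\liminf_{n\to\infty}n^{1-2/q}\,W_2^2(\mu_n,\mu)=\sum_{i\ge1}\operatorname{Var}\big((i-U)^{-1/q}\big)\quad a.s.,$$
where $U$ is uniform on $[0,1]$. This complements the convergence in distribution proved in [dBGU] and recalled in Section 3 of [DM].

**Remark 4.2.** The constant 1 requires some assumption on the shape of $\mu$. With $d=1$ and $p=2$, let $X$ take the values $2^k$, $k\ge0$, with $\mathbb P(X\ge2^k)=(2/9)^k$, so that $\mathbb EX^3=\infty$. Write $n=x(9/2)^k$ with $1\le x<9/2$. Then $m_1=2^k(1+2x/5)$, and $m_3=2^{k-1}(x-1)$ when $|x-5/2|<1/4$. So $m_1$ or $m_3$ is at distance at least $2^k/10$ from the support, and $n(T_n-b_n)\ge4^k/100$. On the other hand, $nb_n\ll4^k$ by (5.1) below.

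### 4.2 Above the critical moment

**Theorem 4.3.** *Assume that $\mathbb E|X|^q<\infty$ for some $q>q_c$.*

- *If $p\le d/2$ and $\mu$ is not singular with respect to the Lebesgue measure, then $\liminf_nT_n/b_n>1$ almost surely.*
- *If $p>d/2$ and the support of $\mu$ is the union of four nonempty sets at positive distance from one another, then $T_n/b_n\to\infty$ almost surely.*

**Remark 4.3.** It follows that $q_c$ cannot be increased in Theorem 4.1, for any $(p,d)$. Indeed, for $q>q_c$, take a density proportional to $|x|^{-d-q}\mathbf 1_{|x|>1}$, and add three atoms in the open unit ball if $p>d/2$.

In the second item, four cannot be replaced by three. For the uniform law on three points, $T_n=0$ infinitely often, by recurrence of planar random walk.

### 4.3 The critical case

At the critical order an iterated logarithm appears. The criterion involves an integral from Theorem 5.1 of [DM], namely
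$$\Psi(t)=\int_0^tu^{p-1}H(u)^{(d-p)/d}\,du .$$

**Theorem 4.4.** *Let $p<d/2$. Assume that, outside some ball, $\mu$ has a density $f(x)\asymp|x|^{-d-q_c}\mathcal L(|x|)$ with $\mathcal L$ slowly varying.*

- *If $\Psi(t/\log\log t)/\Psi(t)\to0$ as $t\to\infty$, then $\liminf_nT_n/b_n=1$ almost surely.*
- *If $\liminf_{t\to\infty}\Psi(t/\log\log t)/\Psi(t)>0$, then $\liminf_nT_n/b_n>1$ almost surely.*

**Remark 4.4.** Let $p<d/2$. If $f(x)\asymp|x|^{-d-q}$ at infinity, our results show that the lower limit equals 1 if and only if $q<dp/(d-p)$. Next, let $a>0$ and
$$f(x)\asymp|x|^{-d-q_c+(\log\log\log|x|)^{-a}} .$$
The ratio in Theorem 4.4 is then of order $\exp\big(-(1-p/d+o(1))(\log\log\log t)^{1-a}\big)$. So the lower limit equals 1 if and only if $a<1$.

We leave open the critical case for $p\ge d/2$, and the case where neither condition of Theorem 4.4 holds.

## 5 Proofs

We extend $W_p$ to finite measures of equal mass. It remains a distance, and $W_p^p$ is subadditive under sums of pairs of measures. Put
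$$N_n=n\mu_n,\qquad a_n=(nb_n)^{1/p},\qquad t_n=\inf\{t\ge0:nH(t)\le1/2\},$$
so that $nT_n=W_p^p(N_n,n\mu)$. A coupling of $\sum_i\delta_{x_i}$ with a measure $\lambda$ amounts to a decomposition $\lambda=\sum_i\nu_i$ into probability measures. We call $\nu_i$ the *cell* of $x_i$, and $\int|x_i-y|^p\nu_i(dy)$ its *cost*.

Our upper bounds use Theorem 5.1 of [DM], which rests on the dyadic method of [DSS, FG], in the following form. Let $p<\beta<q_c$, or let $\beta=q_c$ and $p<d/2$. Let $\sigma$ be a measure with integer mass $k\ge1$ and finite moment of order $p$, and put $h(u)=\sigma(|y|>u)$. If $Z_1,\dots,Z_k$ are i.i.d. with law $\sigma/k$, then for every $M>0$,
$$\mathbb E\,W_p^p\Big(\sum_{i=1}^k\delta_{Z_i},\sigma\Big)\le C_0\Big(\int_0^Mu^{p-1}h(u)^{p/\beta}du+\int_M^\infty u^{p-1}h(u)\,du\Big),\tag{5.1}$$
where $C_0=C_0(p,d,\beta)$.

In the other direction, we have
$$a_n^p\ge2^{1-p}\,n\,\mathbb E(|X|-t_n)_+^p .\tag{5.2}$$
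To see this, we reduce to the quantile formula on the line, as used in [XB, BJ]. Let $H^{-1}$ be the generalized inverse of $H$. Since the norm is 1-Lipschitz,
$$b_n\ge\inf_a\int_0^{1/n}|H^{-1}(u)-a|^pdu\ge2^{1-p}\int_0^{1/(2n)}\Big(H^{-1}(u)-H^{-1}\big(u+\tfrac1{2n}\big)\Big)^pdu,$$
and $H^{-1}(u+\frac1{2n})\le t_n$.

The next lemma says that a tight cluster of points in a region of small mass is wasteful, wherever the other points lie.

**Lemma 5.1.** *There is an integer $L_0=L_0(p,d)$ with the following property. Put $\delta=1/L_0$ and let $L\ge L_0$ be an integer. If the Borel sets $Q_j\subset B(z_j,\delta R_j)$ are disjoint and $n\mu(B(z_j,R_j))\le L/2$ for all $j$, then*
$$n(T_n-b_n)\ge\sum_jR_j^p\,\mathbf 1_{N_n(Q_j)\ge L}.$$

*Proof.* Take an optimal coupling of $N_n$ with $n\mu$. Consider $L$ sample points in $Q_j$, and let $\nu$ be the sum of their cells. It suffices to serve $\nu$ with $L$ other points at a cost smaller by $R_j^p$. We may assume that $z_j=0$ and $R_j=1$.

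Let $w(y)=\max(|y|,1)^{p-1}$, $m=\int w\,d\nu\ge L$ and $a=p2^{p-1}$. For $|x|\le1$,
$$\big||y-x|^p-|y|^p\big|\le a|x|\,w(y).$$
So the initial cost is at least $\int|y|^pd\nu-a\delta m$.

Cover $\{|y|>1\}$ by $J=J(d)$ sets $\Gamma_u=\{|y|>1,\ \langle y,u\rangle\ge3|y|/4\}$ with $|u|=1$. On $\Gamma_u$ we have $|y-u|\le|y|-1/4$, hence $|y|^p-|y-u|^p\ge w(y)/4$. Since $\nu(B(0,1))\le m/2$, one of these sets satisfies $\int_{\Gamma_u}w\,d\nu\ge m/(2J)$.

Let $\varphi=\frac12\mathbf 1_{\Gamma_u}+s$, with $s\in[0,1/L]$ chosen so that $k=\int\varphi\,d\nu$ is an integer. Serve $\varphi\nu$ by $k$ points at $u$, and $(1-\varphi)\nu$ by $L-k$ points at $0$. The new cost is at most
$$\int|y|^pd\nu-\frac m{16J}+\frac{am}L.$$
With $L_0=\lceil64aJ\rceil$, the gain is at least $m/(32J)\ge1$. ∎

Such clusters occur with positive probability. For every $\eta>0$ and every $L$, there is $\gamma=\gamma(\eta,L)>0$ such that
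$$\mathbb P(N_n(Q)\ge L)\ge\gamma\qquad\text{whenever } n\ge L\text{ and } n\mu(Q)\ge\eta .\tag{5.3}$$
Multinomial counts are negatively associated, so Chernoff's bound applies to these events [DR]. For $m$ disjoint sets as in (5.3), it gives
$$\mathbb P\Big(\sum_{j=1}^m\mathbf 1_{N_n(Q_j)\ge L}<\gamma m/2\Big)\le e^{-\gamma m/8}.\tag{5.4}$$

### 5.1 Proof of Theorem 2.1

If the sample is nearly optimal with high probability, then almost all the cost must come from regions that it is unlikely to visit. The following proposition records two consequences of this fact.

**Proposition 5.2.** *For $\varepsilon\in(0,1/8)$ there exist $\zeta\in(0,1/2)$ and $n_0$, depending only on $(\varepsilon,p,d)$, with the following property. If $n\ge n_0$ and $\mathbb P(T_n>(1+\zeta)b_n)\le\zeta$, then*
$$\mathbb ET_n\ge(2-8\varepsilon)b_n\qquad\text{and}\qquad\mathbb P\big(T_{2n}\ge(1-7\varepsilon)b_n\big)\ge1/2 .$$

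To deduce Theorem 2.1, take $\varepsilon=1/16$. If the hypothesis holds, then $\mathbb ET_n\ge3b_n/2$. If it fails, then $\mathbb ET_n\ge(1+\zeta^2)b_n$, because $T_n\ge b_n$.

*Proof of Proposition 5.2.* Let $\lambda=n\mu$. All constants in this proof depend only on $(\varepsilon,p,d)$.

*Step 1: a net adapted to $\lambda$.* Let $K$ be a large integer, to be fixed in Step 2, and let $n>K$. The function
$$\rho(y)=\min\{t\ge0:\lambda(B(y,t))\ge K\}$$
is 1-Lipschitz and tends to infinity with $|y|$. For a finite set $S$, let
$$F(S)=\{y\notin S:\operatorname{dist}(y,S)\ge3\rho(y)\}.$$
This set cannot accumulate at a point of $S$, because small punctured neighbourhoods have mass less than $K$. It is therefore closed.

We use a greedy selection in the spirit of [MP]. Start from $S=\emptyset$ and, while $F(S)\ne\emptyset$, add to $S$ a minimizer of $\rho$ on $F(S)$. The successive values of $\rho$ are nondecreasing, so distinct points of $S$ satisfy $|s-s'|\ge3\max(\rho(s),\rho(s'))$. Hence $s$ is the unique nearest point of $S$ to every point of $B(s,\rho(s))$, and the procedure stops after at most $n/K$ steps.

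For the final set $S$, put $R(y)=\operatorname{dist}(y,S)$ and $V=\int R^pd\lambda$. Since $F(S)=\emptyset$,
$$\lambda\big(B(y,R(y)/3)\big)<K\qquad\text{for all }y\notin S.\tag{5.5}$$

*Step 2: $V\ge(1-\varepsilon)a_n^p$.* Let $\lambda'$ and $N'$ be the images of $\lambda$ and $N_n$ under a nearest point map to $S$. Every point of $S$ has $\lambda'$-mass at least $K$.

Take a rooted minimal spanning tree of $S$ for the weights $|s-s'|^p$, with total weight $\Sigma$. Let each vertex other than the root send to its parent the fractional part of the $\lambda'$-mass of its subtree. The resulting measure has nonnegative integer weights, so
$$a_n\le V^{1/p}+\Sigma^{1/p}.\tag{5.6}$$

For $t>0$, let $\mathcal A_t$ be the set of components of the graph on $S$ that joins $s$ and $s'$ when $|s-s'|^p\le t$. Kruskal's algorithm gives $\Sigma=\int_0^\infty(\#\mathcal A_t-1)\,dt$. Counting the mass that must move between components, we also get
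$$W_p^p(N',\lambda')\ge\frac12\int_0^\infty\sum_{A\in\mathcal A_t}|N'(A)-\lambda'(A)|\,dt .$$

When $\#\mathcal A_t\ge2$, each $N'(A)$ is binomial with variance at least $K/2$. Given $J$, the Berry–Esseen theorem allows us to fix $K$ so that $\mathbb P(|N'(A)-\lambda'(A)|\le4J)\le1/4$ for all these pairs $(t,A)$. Their total measure is at least $\Sigma$. By Markov's inequality, with probability at least $1/2$, the pairs with $|N'(A)-\lambda'(A)|>4J$ carry at least half of this measure. On that event, $W_p^p(N',\lambda')\ge J\Sigma$.

Since $R$ is 1-Lipschitz,
$$W_p(N',N_n)\le\Big(\int R^pdN_n\Big)^{1/p}\le V^{1/p}+W_p(N_n,\lambda),$$
and so $W_p(N',\lambda')\le2(nT_n)^{1/p}+2V^{1/p}$. The event $\{T_n\le2b_n\}$ has probability larger than $1/2$, so it meets the previous one. Therefore
$$\Sigma^{1/p}\le J^{-1/p}(4a_n+2V^{1/p}).$$
For $J$ large enough, the claim follows from (5.6).

*Step 3: most of $V$ comes from sparse regions.* Fix $M$ with $(1+2/M)^{-p}\ge1-\varepsilon$, and set
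$$U(y)=\{x:|x-y|<M\min(R(x),R(y))\},\qquad \mathcal D=\{y:\lambda(U(y))\le\varepsilon\},\qquad D=\int_{\mathcal D}R^pd\lambda .$$
Note that $x\in U(y)$ if and only if $y\in U(x)$. We show that $D\ge(1-2\varepsilon)a_n^p$.

Take the Whitney partition of $\mathbb R^d\setminus S$ into maximal half-open dyadic cubes $Q$ with $\operatorname{diam}Q\le(\delta/3)\inf_QR$, and pick $z_Q\in Q$. By maximality, $R\le(2+6/\delta)\operatorname{diam}Q$ on $Q$. By (5.5), $\lambda(Q)<K$.

Call $Q$ and $Q'$ neighbours if $x\in U(y)$ for some $x\in Q$ and $y\in Q'$. In that case $(1+M)^{-1}\le R(x)/R(y)\le1+M$. So neighbours have comparable diameters, and their distance is at most a constant times these diameters. Each cube thus has at most a constant number $C_1$ of neighbours.

Call $Q$ heavy if $\lambda(Q)\ge\varepsilon/C_1$, and let $G=\sum_{Q\text{ heavy}}R(z_Q)^p$. Every $y\notin\mathcal D$ lies in a neighbour of a heavy cube, so $V-D\le C_2G$.

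By (5.5), Lemma 5.1 applies to the heavy cubes, with radii $R(z_Q)/3$ and $L=\max(L_0,2K)$. It gives
$$n(T_n-b_n)\ge3^{-p}\sum_{Q\text{ heavy}}R(z_Q)^p\,\mathbf 1_{N_n(Q)\ge L}.$$
For $n\ge n_0:=L$, the sum lies in $[0,G]$ and has mean at least $\gamma G$, by (5.3). It is therefore at least $\gamma G/2$ with probability at least $\gamma/2$. If $\zeta<\gamma/2$, the hypothesis forces $3^{-p}\gamma G/2\le\zeta a_n^p$. For $\zeta$ small enough, this gives $V-D\le\varepsilon a_n^p$, as required.

*Step 4: conclusion.* If $x\notin U(y)$, then
$$R(x)+R(y)\le2\min(R(x),R(y))+|x-y|\le(1+2/M)|x-y|,$$
so $|x-y|^p\ge(1-\varepsilon)(R(x)^p+R(y)^p)$. If $X_i\in\mathcal D$, its cell gives mass at most $\varepsilon$ to $U(X_i)$. Hence
$$nT_n\ge(1-\varepsilon)\Big((1-\varepsilon)\sum_{i=1}^nR(X_i)^p\mathbf 1_{\mathcal D}(X_i)+\int_{\mathcal D}R(y)^p\,\mathbf 1_{N_n(U(y))=0}\,\lambda(dy)\Big).$$
Each of the two terms in parentheses has mean at least $(1-\varepsilon)D$. This proves the first assertion.

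In the same way,
$$nT_{2n}\ge(1-\varepsilon)\Big(D-\int_{\mathcal D}R(y)^p\,\mathbf 1_{N_{2n}(U(y))>0}\,\lambda(dy)\Big).$$
The last integral has mean at most $2\varepsilon D$, so it is at most $4\varepsilon D$ with probability at least $1/2$. This proves the second assertion. ∎

### 5.2 Proof of Theorem 3.1

**Lemma 5.3.** *Let $p<\beta_0<q_c$, and let $\alpha_n>0$ for $n$ in an infinite set of integers. Assume that, along this set, $nH(u\alpha_n)\to0$ for every $u>0$, and $nH(u\alpha_n)\le Au^{-\beta_0}$ for all $u\in(0,1]$. Then*
$$(nT_n)^{1/p}\le(n\ell(\alpha_n))^{1/p}+o_{\mathbb P}(\alpha_n).$$

*Proof.* Let $\mu'$ and $\mu'_n$ be the law and the empirical measure of the variables $X_i\mathbf 1_{|X_i|\le\alpha_n}$. Then $\mathbb P(\mu_n'\ne\mu_n)\to0$ and $W_p^p(\mu',\mu)\le\ell(\alpha_n)$. By (5.1) with $\beta\in(\beta_0,q_c)$ and dominated convergence,
$$n\,\mathbb EW_p^p(\mu_n',\mu')\le C_0\,\alpha_n^p\int_0^1u^{p-1}(nH(u\alpha_n))^{p/\beta}du=o(\alpha_n^p).$$
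The triangle inequality ends the proof. ∎

In the rest of this subsection, $\beta_0=(p+q_c)/2$. Condition 1 clearly implies Condition 2.

**Condition 3 implies Condition 1.** Let $\alpha_n=\inf\{t>0:t^p\ge n\ell(t)\}$. Then $\alpha_n\uparrow\infty$ and $\alpha_n^p\sim n\ell(\alpha_n)$. For every $M>1$,
$$t^pH(t)\le\ell(t)-\ell(Mt)+M^{-p}\ell(Mt),$$
so $t^pH(t)=o(\ell(t))$. Together with $t^pH(t)\le\ell(t)$ and Potter's bounds [BGT, Theorem 1.5.6], this verifies the assumptions of Lemma 5.3. Hence
$$a_n\le(nT_n)^{1/p}\le(1+o_{\mathbb P}(1))\alpha_n.$$

For large $n$, we thus have $a_n\le2\alpha_n$, and every cell has at least half of its mass in $B(0,\alpha_n)$. All the points of an optimal configuration then lie in $B(0,5\alpha_n)$. It follows that $a_n^p\ge(1-5/M)^pn\ell(M\alpha_n)$ for every $M>5$. So $a_n\sim\alpha_n$, and Condition 1 holds.

**Condition 3 implies that the upper limit is infinite.** The argument is of Chow–Robbins type [CR]. Fix $A>1$ and let $\pi_k=\mathbb P(A\alpha_k<|X|\le A\alpha_{k+1})$. If $\sum_nH(A\alpha_n)=\sum_kk\pi_k$ were finite, we would get
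$$\ell(A\alpha_n)\le A^p\sum_{k\ge n}\alpha_{k+1}^p\pi_k\ll\ell(\alpha_n)\sum_{k\ge n}k\pi_k=o(\ell(\alpha_n)),$$
which contradicts slow variation. So, almost surely, $|X_n|>A\alpha_n$ infinitely often. For large such $n$, the cell of $X_n$ costs at least $(A-1)^p\alpha_n^p/2$. Since $A$ is arbitrary, the claim follows.

**Condition 2 implies Condition 3.** Choose $\varepsilon\in(0,1/8)$ with $2(1-7\varepsilon)/(1+\varepsilon)\ge2^{p/\beta_0}$. Let $\varepsilon_2=\min(\varepsilon,\zeta)$, with $\zeta$ from Proposition 5.2.

Since $\mu$ is not a Dirac mass, $\mathbb P(T_n=0)\to0$, so Condition 2 forces $b_n>0$ for large $n$. Proposition 5.2, combined with Condition 2 at time $2n$, gives $(1+\varepsilon)b_{2n}\ge(1-7\varepsilon)b_n$. Repeating each point twice gives $b_{2n}\le b_n$. So, for large $n$,
$$0<2^{1/\beta_0}a_n\le a_{2n}\le2a_n.\tag{5.7}$$

From now on, $m$ and $n$ are powers of two. Since $\mathbb P(|X|\ge t_{2m})\ge1/(4m)$, inequality (5.2) gives $t_{2m}-t_m\le4a_m$. Summing and using (5.7), we get $t_m\ll(m/n)^{1/\beta_0}a_n$ for $1\le m\le n$ and $n$ large. As $nH(t_m)\le n/(2m)$ and $H\le1$, there is $A$ such that
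$$nH(ua_n)\le Au^{-\beta_0}\qquad\text{for all }u\in(0,1].$$

Next, $nH(2ua_n)\to0$ for each $u\in(0,1]$. Otherwise, by (5.3), along a subsequence and with probability bounded below, more than $Au^{-\beta_0}+2u^{-p}$ sample points fall outside $B(0,2ua_n)$. These points must send a mass at least $2u^{-p}$ into $B(0,ua_n)$. Then $T_n\ge2b_n$, contrary to Condition 2.

Lemma 5.3 now applies with $\alpha_n=a_n$ and gives $n\ell(a_n)\ge(1-o(1))a_n^p$. Moreover,
$$n\big(\ell(a_n)-\ell(4a_n)\big)\le4^pa_n^p\,nH(a_n)=o(a_n^p).$$
Thus $\ell(4a_n)\sim\ell(a_n)>0$. By (5.7), for large $t$ the interval $[t,2t]$ lies in some $[a_n,4a_n]$. Hence $\ell(2t)\sim\ell(t)$, and the monotone function $\ell$ is slowly varying. ∎

### 5.3 Proofs of Theorem 4.1 and Corollary 4.2

Here $X$ is unbounded. Let $\kappa=1$ if $\mu$ has a unimodal tail, and $\kappa=2$ otherwise. In the first case we may assume, after a translation, that $g$ is maximal at $0$.

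The idea is to prescribe the positions of a few extreme observations and to let the others fall at random. We give a quantitative version, which will also serve for Theorem 4.4.

**Proposition 5.4.** *Let $\beta$ be as in (5.1), $A\ge1$ and $\varepsilon\in(0,1/2)$. There is $C=C(\mu,p,\beta,A,\varepsilon)$ with the following property. Assume that $0<t\le1/2$, that $\min(n,a_n)\ge t^{-C}$, and that*
$$nH(ua_n)\le\Lambda(u):=A\max(u^{-p},u^{-3p})\quad\text{for all }u>0,\tag{5.8}$$
$$4C_0\int_0^tu^{p-1}(nH(ua_n))^{p/\beta}du\le\varepsilon^p.\tag{5.9}$$
*Then $\mathbb P\big(T_n\le(\kappa+6\varepsilon)^pb_n\big)\ge\exp(-t^{-C})$.*

*Proof.* Put $Y_i=X_i/a_n$ and $N=\sum_{i\le n}\delta_{Y_i}$, and let $\lambda$ be $n$ times the law of $Y_1$. Take an optimal configuration $(x_i)$ for $\lambda$, with cells $\nu_i$ and costs $e_i$, so that $\sum_ie_i=1$.

Let $I=\{i:|x_i|>\varepsilon t\}$ and $m=\#I$. Mass sent by these points into $B(0,\varepsilon t/2)$ travels a distance at least $\varepsilon t/2$. Hence
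$$m\le m_0:=\Lambda(\varepsilon t/2)+(\varepsilon t/2)^{-p},\qquad 1\le m_0\le t^{-C}.$$
The assumption on $\min(n,a_n)$ allows us to suppose that $n\ge2m_0$.

*Step 1: the inner points.* Let $\lambda'=\sum_{i\notin I}\nu_i$ and $w=\lambda'(|y|>t)\le m_0$. Define
$$\sigma=\lambda'|_{B(0,t)}+w\,\frac{\lambda|_{B(0,\varepsilon t)}}{\lambda(B(0,\varepsilon t))}.$$
This measure has mass $n-m$ and is carried by $B(0,t)$. Since $\lambda(B(0,\varepsilon t))\ge n/2$, it satisfies $\sigma\le(1+2w/n)\lambda\le2\lambda$.

If $|y|>t$ and $|x|,|z|\le\varepsilon t$, then $|y-z|\le(1+4\varepsilon)|y-x|$. Consequently,
$$W_p^p(\sigma,\lambda')\le(1+4\varepsilon)^p\sum_{i\notin I}e_i.\tag{5.10}$$

Let $\mathcal G$ be the symmetric set of $(n-m)$-tuples $(z_j)$ such that $W_p(\sum_j\delta_{z_j},\sigma)\le\varepsilon$. By (5.1) with $M=t$, (5.9) and Markov's inequality, an i.i.d. sample from $\sigma/(n-m)$ lies in $\mathcal G$ with probability at least $1/2$. The domination of $\sigma$ by $(1+2w/n)\lambda$ then gives
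$$\mathbb P\big((Y_1,\dots,Y_{n-m})\in\mathcal G\big)\ge\frac12\Big(\frac{1-m/n}{1+2w/n}\Big)^{n-m}\ge\frac12e^{-3m_0}.\tag{5.11}$$

*Step 2: a set that the sample can reach.* Let $r=\varepsilon/m_0$. Let $\eta>0$ be small, depending only on $(\varepsilon,p)$, and fix $M\ge1$ with $\Lambda(M)\le\eta$. We construct a closed set $\Omega$, convex if $\kappa=1$, such that
$$\lambda(\Omega^c)\le2\eta\qquad\text{and}\qquad\lambda(B(y,r))\ge c\,r^d\ \text{ for all }y\in\Omega .\tag{5.12}$$

If $\kappa=2$, cover $B(0,M)$ by $k\ll r^{-d}$ closed sets of diameter at most $r$. Let $\Omega$ be the union of those with mass at least $\eta/k$.

If $\kappa=1$, normalize $g$ and choose $A_0,R_0$ so that $g\le f\le A_0g$ outside $B(0,R_0)$ and $\mu(B(0,R_0))\ge1/2$. Since $a_n\ge t^{-C}$, we may suppose that $r_0:=R_0/a_n\le r/8$. Put
$$\tilde g(y)=na_n^dg(a_ny),\qquad\Omega_s=\{\tilde g>s\}\cap B(0,M),\qquad v(s)=\int_0^s\operatorname{Leb}(\Omega_{s'})\,ds'=\int_{B(0,M)}\min(\tilde g,s).$$
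The function $v$ is continuous, and $v(\infty)=n\int_{B(0,Ma_n)}g>1$ because $n$ and $a_n$ are large. Choose $s$ with $v(s)=\eta/A_0$. Then $\Omega_s$ is nonempty, so it contains $0$. The set $\Omega=\overline{\Omega_s}+B(0,r_0)$ is closed and convex, and
$$\lambda(\Omega^c)\le\Lambda(M)+A_0v(s)\le2\eta.$$

Given $y\in\Omega$, pick $y'\in\Omega_s$ with $|y-y'|\le2r_0$. If $B(y',r/2)$ meets $B(0,r_0)$, then $B(y,r)$ contains $B(0,r_0)$ and has mass at least $n/2$. Otherwise, the density of $\lambda$ is at least $\tilde g$ on $B(y',r/2)$. For $s'\le s$, the homothety with centre $y'$ and ratio $r/(4M)$ maps the convex set $\Omega_{s'}$ into $\Omega_{s'}\cap B(y',r/2)$. Integrating over $s'$ gives $\lambda(B(y,r))\ge(r/(4M))^dv(s)$. This proves (5.12).

*Step 3: the outer points.* For $i\in I$, let $y_i$ be a nearest point to $x_i$ in $\Omega$. Since $\nu_i(\Omega)\ge1-2\eta$, we have $|x_i-y_i|^p\le e_i/(1-2\eta)$. If $\Omega$ is convex, then moreover
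$$|y_i-y|\le|x_i-y|+|x_i-y_i|\,\mathbf 1_{y\notin\Omega}.$$
In both cases, for $\eta$ small enough, Minkowski's inequality gives $\int|y_i-y|^p\nu_i(dy)\le(\kappa+\varepsilon)^pe_i$. Combining this with (5.10),
$$W_p\Big(\sum_{i\in I}\delta_{y_i}+\sigma,\ \lambda\Big)\le\kappa+4\varepsilon .\tag{5.13}$$

*Step 4: counting.* Let $B_i=B(y_i,r)$. Let $Z$ be the number of injections $j:I\to\{1,\dots,n\}$ such that $Y_{j(i)}\in B_i$ for all $i\in I$ and the other $n-m$ variables form an element of $\mathcal G$. If $Z>0$, then
$$W_p^p\Big(N,\sum_{i\in I}\delta_{y_i}+\sigma\Big)\le mr^p+\varepsilon^p\le(2\varepsilon)^p,$$
and (5.13) gives $T_n\le(\kappa+6\varepsilon)^pb_n$.

By (5.11) and $n\ge2m$,
$$\mathbb EZ\ge2^{-m-1}e^{-3m_0}\prod_{i\in I}\lambda(B_i).$$
On the other hand, $Z\le\prod_{i\in I}N(B_i)$. A binomial variable with mean $a$ has $L^k$ norm at most $a+k$, so Hölder's inequality gives $\|Z\|_2\le\prod_{i\in I}(\lambda(B_i)+2m)$. By the Cauchy–Schwarz inequality and (5.12),
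$$\mathbb P(Z>0)^{1/2}\ge\frac{\mathbb EZ}{\|Z\|_2}\ge2^{-m_0-1}e^{-3m_0}\Big(\frac{cr^d}{cr^d+2m_0}\Big)^{m_0}.$$
Since $m_0$ and $1/r$ are bounded by a power of $1/t$, the result follows. ∎

Suppose now that, for some $\beta_0\in(p,q_c)$ and all $n$ in an infinite set $\mathcal N$,
$$nH(ua_n)\le A\max(u^{-p},u^{-\beta_0})\qquad\text{for all }u>0.\tag{5.14}$$
Then (5.8) holds, and $a_n\to\infty$ along $\mathcal N$ because $H(a_n)\le A/n$. With $\beta\in(\beta_0,q_c)$, condition (5.9) holds for a fixed small $t$. By Proposition 5.4, the event that $T_n\le(\kappa+6\varepsilon)^pb_n$ for infinitely many $n\in\mathcal N$ has positive probability. By the Hewitt–Savage law, it has probability 1. Letting $\varepsilon\to0$,
$$\liminf_{n\in\mathcal N,\ n\to\infty}T_n/b_n\le\kappa^p\quad a.s.\tag{5.15}$$

To prove Theorem 4.1, we construct $\mathcal N$ by a form of Pólya's peak argument. Fix $\beta_0\in(q,q_c)$. The locally bounded function $\phi(u)=u^{\beta_0-p}\ell(u)$ is unbounded, since otherwise $H(u)\ll u^{-\beta_0}$ and $\mathbb E|X|^q<\infty$. So there are arbitrarily large $v$ such that $\phi\le2\phi(v)$ on $[0,v]$. For these $v$ and all $u>0$,
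$$H(uv)\le(uv)^{-p}\ell(uv)\le2v^{-p}\ell(v)\max(u^{-p},u^{-\beta_0}).$$
Let $n=\lfloor2^{-\beta_0-2}v^p/\ell(v)\rfloor$, which tends to infinity with $v$. Then $nH(v/2)\le1/2$, so $t_n\le v/2$, and (5.2) gives
$$a_n^p\ge2^{1-2p}n\ell(v)\gg v^p.$$
Thus (5.14) holds for these $n$, and (5.15) proves Theorem 4.1.

Under the assumptions of Corollary 4.2, $t_n\asymp n^{1/q}$, and (5.2) gives $a_n^p\gg nt_n^pH(2t_n)\gg n^{p/q}$. The reverse bound follows from (5.1) with $\beta\in(q,q_c)$ and $M=n^{1/q}$. Hence (5.14) holds for all large $n$, with $\beta_0=q$. It remains to apply (5.15) along a subsequence that realizes $\liminf v_nb_n$. ∎

### 5.4 Proof of Theorem 4.3

We use Theorem 1.1 of Seeger [S]: if $\mathbb E|X|^q<\infty$ with $q>p$ and $1-p/q\ne p/d$, then
$$b_n\ll n^{-\min(p/d,\;1-p/q)}.\tag{5.16}$$
For $1-p/q>p/d$, this is also Theorem 1.7 of [Q].

• Let $p\le d/2$, so that $nb_n\ll n^{1-p/d}$. By Lebesgue's differentiation theorem, there are a set $E$ of positive Lebesgue measure and $t_0>0$ such that $\mu(B(z,t))\asymp t^d$, uniformly for $z\in E$ and $0<t\le t_0$.

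Put $R=n^{-1/d}$. A maximal $3R$-separated family $(z_j)$ in $E$ has at least $cn$ elements. Apply Lemma 5.1 and (5.4) to $Q_j=B(z_j,\delta R)$, with $L$ a large constant. By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$n(T_n-b_n)\gg nR^p=n^{1-p/d}\gg nb_n .$$

• Let $p>d/2$. Decreasing $q$ slightly if necessary, (5.16) gives $nb_n=o(n^\alpha)$ for some $\alpha\in(0,1/2)$. The four parts $A_1,\dots,A_4$ of the support have positive mass. The centered random walk $S_n=(N_n(A_j)-n\mu(A_j))_{j\le3}$ satisfies $nT_n\gg|S_n|$. By the local bound for multinomial probabilities, $\mathbb P(|S_n|\le t)\ll t^3n^{-3/2}$ for $t\ge1$.

We argue as in [DE]. Split $[n,2n]$ into $O(n^{1-2\alpha})$ intervals of length at most $n^{2\alpha}$. Suppose that the walk visits $B(0,n^\alpha)$ during one of them. By the strong Markov property and Chebyshev's inequality, it then ends that interval in $B(0,3n^\alpha)$ with conditional probability at least $1/2$. Hence
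$$\mathbb P\Big(\min_{n\le k\le2n}|S_k|\le n^\alpha\Big)\ll n^{1-2\alpha}\,n^{3\alpha-3/2}=n^{\alpha-1/2}.$$
This is summable over powers of two. So, almost surely, $nT_n\gg n^\alpha$ for all large $n$. ∎

### 5.5 Proof of Theorem 4.4

Put $\theta=1-p/d=p/q_c$, and use (5.1) with $\beta=q_c$. By Karamata's theorem, $H(t)\asymp t^{-q_c}\mathcal L(t)$. So $f(x)\asymp|x|^{-d}H(|x|)$ for $|x|\ge R_0$, say, and $\mu$ has a unimodal tail with $g$ maximal at $0$. Fix $\beta_0\in(p,q_c)$. By Potter's bounds, enlarging $R_0$ if necessary,
$$H(uv)\ll u^{-\beta_0}H(v)\quad\text{and}\quad H(v/u)\ll u^{3p}H(v)\qquad\text{for }u\ge1,\ v\ge R_0.\tag{5.17}$$

We first show that, if $v$ is large and $nH(v)\asymp1$, then
$$a_n^p\asymp n^\theta\Psi(v)\gg v^p.\tag{5.18}$$
The last inequality holds because $\Psi(v)\ge v^pH(v)^\theta/p$. The upper bound on $a_n^p\le n\mathbb ET_n$ then follows from (5.1) with $M=v$ and from (5.17).

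For the lower bound, let $R(y)=c|y|(nH(|y|))^{-1/d}$ if $2R_0\le|y|\le v$, and $R(y)=0$ otherwise. For $c$ small enough, $n\mu(B(y,2R(y)))\le1/2$ whenever $R(y)>0$. Consider a point $x_i$ of an optimal configuration for $n\mu$, whose cell has cost $e_i$. If $|x_i-y|<R(y)$, at least half of the cell lies outside $B(x_i,R(y))$, so $R(y)^p\le2e_i$. Thus $R(y)^p\le|x_i-y|^p+2e_i$ for all $y$. Integrating over the cell and summing over $i$,
$$3a_n^p\ge n\int R^pd\mu\gg n^\theta\Psi(v).$$
This proves (5.18).

• Assume that $\Psi(t/\log\log t)/\Psi(t)\to0$. Fix $\varepsilon\in(0,1/2)$ and an integer $J$, to be chosen below. For large $k$, put $K_k=(2\log k)^{1/J}$. The product of the $J$ ratios
$$\Psi\big(e^{k^2}K_k^{-i-1}\big)\big/\Psi\big(e^{k^2}K_k^{-i}\big),\qquad0\le i<J,$$
tends to 0. So there are $v_k\in[e^{k^2}/(2\log k),\,e^{k^2}]$ such that $\Psi(v_k/K_k)/\Psi(v_k)\to0$.

We apply Proposition 5.4 with $n=n_k:=\lceil1/H(v_k)\rceil$ and $t=v_k/(K_ka_n)$. By (5.17) and (5.18), condition (5.8) holds with a constant $A$ that does not depend on $J$. For large $k$,
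$$\Psi(v_k)\le2\big(\Psi(v_k)-\Psi(v_k/K_k)\big)\le2v_k^pH(v_k/K_k)^\theta .$$
Hence $v_k\ll a_n\ll K_k^3v_k$, and $K_k^{-5}\le t\le1/2$ for large $k$. The integral in (5.9) equals
$$n^\theta a_n^{-p}\,\Psi(v_k/K_k)\ll\Psi(v_k/K_k)/\Psi(v_k),$$
which tends to 0. Finally, $\min(n,a_n)\gg v_k$, which eventually exceeds any power of $K_k$. Choose $J>5C$, with $C$ from Proposition 5.4. Then, for large $k$,
$$\mathbb P\big(T_{n_k}\le(1+6\varepsilon)^pb_{n_k}\big)\ge\exp(-K_k^{5C})\ge1/k .$$

Let $s_k=\sum_{j<k}n_j$. By (5.17), $s_k\ll e^{-k}n_k$. The measures $N^{(k)}=\sum_{s_k<i\le s_k+n_k}\delta_{X_i}$ are independent. By the second Borel–Cantelli lemma, almost surely,
$$W_p(N^{(k)},n_k\mu)\le(1+6\varepsilon)a_{n_k}\quad\text{for infinitely many }k.$$
The measures $N^{(k)}$ and $N_{n_k}$ differ by the exchange of two samples of size $s_k$. By (5.1) with $M=v_k$,
$$\mathbb EW_p^p(N^{(k)},N_{n_k})\le2^ps_k\,\mathbb ET_{s_k}\ll(s_k/n_k)^\theta a_{n_k}^p .$$
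Since $\sum_k(s_k/n_k)^\theta<\infty$, we get $W_p(N^{(k)},N_{n_k})=o(a_{n_k})$ almost surely. The first item follows on letting $\varepsilon\to0$.

• Assume that $\liminf\Psi(t/\log\log t)/\Psi(t)>0$. Let $n=2^k$ be large, so that $nH(t_n)=1/2$, and put $v=t_n/\log\log t_n$. For $R_0\le2^j\le v$, set
$$m_j=nH(2^j),\qquad r_j=2^jm_j^{-1/d}.$$
By (5.17), $m_j\gg(t_n/2^j)^{\beta_0}$. The shell $\{2^j\le|x|<2^{j+1}\}$ contains at least $cm_j$ disjoint balls of radius $r_j$. These balls, and the concentric balls of radius $\delta r_j$, have $\mu$-mass of order $1/n$.

Fix $L$ large enough for Lemma 5.1 to apply to these balls at every sample size in $[n,2n]$. By (5.4), at time $n$ every shell has at least $cm_j$ small balls containing $L$ sample points, except on an event of probability at most
$$\sum_je^{-cm_j}\ll\exp\big(-c(\log k)^{\beta_0}\big).$$
This is summable in $k$, because $\beta_0>1$. The clusters are still present at every time $n'\in[n,2n]$. So, almost surely, for all large $k$ and all such $n'$, Lemma 5.1 and (5.18) give
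$$n'(T_{n'}-b_{n'})\gg\sum_jm_jr_j^p\gg n^\theta\Psi(v)\gg n^\theta\Psi(t_n)\gg n'b_{n'}.$$
This proves the second item. ∎
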